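# A short proof of the asymptotic formula for near-neighbour distance moments

Claude

*Autonomous unpublished manuscript*

Take $M$ independent points from a positive continuous density with bounded partial derivatives on a compact convex body of unit volume in $\mathbb R^m$. We give a short, self-contained proof of the Evans–Jones–Schmidt formula for the $\alpha$th moment of the $k$th near-neighbour distance, with $k$ fixed and $M\to\infty$. The proof covers every real $\alpha\geqslant0$ and gives the remainder $O(M^{-(\alpha+1)/m})$.

**Keywords:** near-neighbour distances; moments; order statistics; convex bodies

## 1. Introduction

Let $x_1,\dots,x_M$ be independent points with density $\phi$ on a compact convex body $C\subset\mathbb R^m$ of unit volume, and write $d_{M,k}$ for the distance from $x_1$ to its $k$th nearest neighbour among the others. Assume that $\phi$ is continuous and positive on $C$, with bounded partial derivatives. Extending work of Percus & Martin (1998) on uniform samples without boundary, Evans *et al.* (2002, theorem 5.4) proved that for fixed $k\geqslant1$, integer $\alpha\geqslant0$ and $0<\rho<1/m$,

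$$\mathcal E(d_{M,k}^\alpha)=\frac{c(m,\alpha,k,\phi)}{M^{\alpha/m}}+O\Big(\frac1{M^{(\alpha+1)/m-\rho}}\Big)\quad\text{as }M\to\infty,\tag{1.1}$$

where $V_m$ is the volume of the unit ball and

$$c(m,\alpha,k,\phi)=V_m^{-\alpha/m}\,\frac{\Gamma(k+\alpha/m)}{\Gamma(k)}\int_C\phi(x)^{1-\alpha/m}\,dx.\tag{1.2}$$

Their proof discards large balls by a tail estimate, inverts the probability of a ball as a function of its radius, and treats the interior and a boundary layer separately. We give a proof that needs none of these steps. Under the same hypotheses it yields two improvements.

(i) The exponent $\alpha\geqslant 0$ may be any real number.

(ii) Formula (1.1) holds with $\rho=0$.

The argument uses the fact that the probability $W$ of the near-neighbour ball is independent of its centre. We bound the radius by a function of $W$ alone and then average over the centre with $W$ held fixed. The variation of $\phi$ and the effect of the boundary are then both controlled by a single translation estimate, (3.3) below.

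The law of $W$ is classical (Biau & Devroye 2015, §1.2) and underlies both papers cited above. Comparing $W$ with the volume of the ball times the density at its centre is a familiar step in entropy estimation (Singh & Póczos 2016; Jiao *et al.* 2018; Devroye & Györfi 2021). The geometric estimates of §2 are also standard. What we have not found elsewhere is their combination through the averaging step just described.

Among later results on moments, Penrose & Yukich (2009) obtain the limit without smoothness but with no rate, using a general law of large numbers for stabilizing functionals. Singh & Póczos (2016) bound the moments without identifying the constant. Liitiäinen *et al.* (2010) derive an expansion that includes a first-order boundary correction, so we do not claim that the order of our remainder is new. None of these results is used below.

Throughout, $\mu$ is Lebesgue measure, $B_x(r)$ is the closed ball with centre $x$ and radius $r$, and $M>k$. Implied constants may depend on $m$, $k$, $C$, $\phi$ and the order of the moment, but never on $M$.

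## 2. The body $C$

Let $C$ be compact and convex, with $\mu(C)=1$ and diameter $D$.

**Proposition 2.1.** *For $x\in C$, $0\leqslant r\leqslant D$ and $z\in\mathbb R^m$,*

$$\mu(B_x(r)\cap C)\geqslant(r/D)^m,\tag{2.1}$$

$$\mu\{y\in C:y+z\notin C\}\leqslant D^{m-1}|z|.\tag{2.2}$$

*Proof.* The set $x+(r/D)(C-x)$ lies in $B_x(r)\cap C$ and has measure $(r/D)^m$, which gives (2.1).

For (2.2), let $z\neq0$. On each chord of $C$ parallel to $z$, the points $y$ with $y+z\notin C$ form an interval of length at most $|z|$. The projection of $C$ onto $z^\perp$ fits in an $(m-1)$-dimensional cube of side $D$, so Fubini's theorem gives the bound. ∎

## 3. The sampling density $\phi$

Let $\phi$ be a probability density on $C$ that is continuous and positive, with partial derivatives bounded in absolute value by $L_0$ in the interior. By compactness there are constants $0<a\leqslant b<\infty$ with $a\leqslant\phi\leqslant b$ on $C$. Also, with $L=\sqrt m\,L_0$,

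$$|\phi(x)-\phi(y)|\leqslant L|x-y|\qquad(x,y\in C).\tag{3.1}$$

Indeed, (3.1) holds in any axis-parallel cube in the interior, by changing one coordinate at a time. It extends to the whole interior by subdividing segments, and to $C$ by continuity.

We set $\phi=0$ outside $C$, and write $X=x_1$ and

$$\omega_x(r)=\int_{|z|\leqslant r}\phi(x+z)\,dz.$$

**Lemma 3.1.** *Put $\Lambda=L+b^2D^{m-1}$. For $x\in C$, $0\leqslant r\leqslant D$ and $z\in\mathbb R^m$,*

$$\omega_x(r)\geqslant a(r/D)^m,\tag{3.2}$$

$$\mathcal E|\phi(X)-\phi(X+z)|\leqslant\Lambda|z|.\tag{3.3}$$

*Proof.* The first bound follows from (2.1). For the second, $|\phi(X)-\phi(X+z)|\leqslant L|z|$ unless $X+z\notin C$. By (2.2) that event has probability at most $bD^{m-1}|z|$, and on it the difference is at most $b$. ∎

## 4. The probability of the near-neighbour ball

Write $R=d_{M,k}$ and $W=\omega_X(R)$.

**Lemma 4.1.** *The variable $W$ has the $\mathrm{Beta}(k,M-k)$ distribution and is independent of $X$.*

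*Proof.* Condition on $X=x$. The distances $|x_j-x|$, $2\leqslant j\leqslant M$, are independent with distribution function $\omega_x$, which is continuous because spheres have measure zero. Hence the $M-1$ variables $\omega_x(|x_j-x|)$ are independent and uniform on $[0,1]$. Since $\omega_x$ is non-decreasing, $W$ is the $k$th smallest of them. Its conditional law is therefore $\mathrm{Beta}(k,M-k)$, whatever the value of $x$. ∎

## 5. Moments of the near-neighbour distance

We first record the moments of $W$. The convexity bound used for this is of a classical kind (cf. Wendel 1948).

**Lemma 5.1.** *For fixed $t\geqslant0$,*

$$\mathcal E(W^t)=\frac{\Gamma(k+t)}{\Gamma(k)}\,\frac1{M^t}\Big(1+O\Big(\frac1M\Big)\Big)\quad\text{as }M\to\infty.\tag{5.1}$$

*Proof.* We may assume $t>0$. The Beta integral gives

$$\mathcal E(W^t)=\frac{\Gamma(k+t)}{\Gamma(k)}\,\frac{\Gamma(M)}{\Gamma(M+t)}.$$

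Since $\log\Gamma$ is convex, its slope over $[M,M+t]$ lies between its slopes over $[M-1,M]$ and $[M+t,M+t+1]$. These are $\log(M-1)$ and $\log(M+t)$, so $(M-1)^t\leqslant\Gamma(M+t)/\Gamma(M)\leqslant(M+t)^t$. ∎

### (*a*) *Main theorem*

**Theorem 5.2.** *Let $C\subset\mathbb R^m$ be a compact convex body with $\mu(C)=1$. Let $x_1,\dots,x_M$ be independent points of $C$ whose common density $\phi$ is continuous and positive on $C$, with bounded partial derivatives. Then for each fixed integer $k\geqslant1$ and real $\alpha\geqslant0$,*

$$\mathcal E(d_{M,k}^\alpha)=\frac{c(m,\alpha,k,\phi)}{M^{\alpha/m}}+O\Big(\frac1{M^{(\alpha+1)/m}}\Big)\quad\text{as }M\to\infty,\tag{5.2}$$

*with $c(m,\alpha,k,\phi)$ as in (1.2). In particular, (1.1) holds for every $0<\rho<1/m$.*

*Proof.* Put $s=\alpha/m$ and

$$Y=\frac{W}{V_m\phi(X)},\qquad Q=\frac{R^m}{Y}.$$

Thus $Y$ is the value that $R^m$ would take if the density were constant on the ball $B_X(R)$. By lemmas 4.1 and 5.1,

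$$\mathcal E(Y^s)=V_m^{-s}\,\mathcal E(W^s)\int_C\phi(x)^{1-s}\,dx=\frac{c(m,\alpha,k,\phi)}{M^s}+O\Big(\frac1{M^{s+1}}\Big).\tag{5.3}$$

It remains to compare $R^\alpha$ with $Y^s$. Since $R\leqslant D$, (3.2) gives

$$R\leqslant T:=D(W/a)^{1/m},$$

and hence $Q\leqslant q:=V_mD^mb/a$. The quotient $(u^s-1)/(u-1)$ extends continuously to $u=1$, so its absolute value on $[0,q]$ is at most some constant $K$. Therefore

$$|R^\alpha-Y^s|=Y^s|Q^s-1|\leqslant K(aV_m)^{-s}\,W^s|Q-1|.\tag{5.4}$$

By the definitions of $Q$ and $W$,

$$Q-1=\frac{V_mR^m\phi(X)-W}{W}=\frac1W\int_{|z|\leqslant R}\big(\phi(X)-\phi(X+z)\big)\,dz.\tag{5.5}$$

Take absolute values inside the integral and enlarge its radius from $R$ to $T$. Conditioning on $W$ fixes $T$ and, by lemma 4.1, leaves the law of $X$ unchanged. So (3.3) gives

$$\mathcal E\big(|Q-1|\bigm|W\big)\leqslant\frac1W\int_{|z|\leqslant T}\Lambda|z|\,dz\leqslant\frac{\Lambda V_mT^{m+1}}{W}=\frac{\Lambda V_mD^{m+1}}{a^{1+1/m}}\,W^{1/m}.\tag{5.6}$$

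Combining (5.4), (5.6) and lemma 5.1, we obtain

$$\mathcal E|R^\alpha-Y^s|=O\big(\mathcal E(W^{s+1/m})\big)=O\Big(\frac1{M^{s+1/m}}\Big).$$

Together with (5.3) and $1/m\leqslant1$, this proves (5.2). ∎

## 6. Discussion

### (*a*) *The remainder for uniform samples*

If $m\geqslant2$, $\alpha>0$ and $\phi=1$ on $C$, the remainder in (5.2) has exact order $M^{-(\alpha+1)/m}$.

To see this, let $0<|z|\leqslant D$. Translation by $z$ moves a length $\min(\ell,|z|)\geqslant\ell|z|/D$ of each parallel chord of length $\ell$ out of $C$. Hence $P(X+z\notin C)\geqslant|z|/D$.

The integrand in (5.5) is now the indicator of this event, so $Q\geqslant1$ and $Y^{1/m}\leqslant R\leqslant D$. Shrinking the radius in (5.5) to $Y^{1/m}=(W/V_m)^{1/m}$ gives

$$\mathcal E(Q-1\mid W)\geqslant\frac1W\int_{|z|\leqslant Y^{1/m}}\frac{|z|}{D}\,dz=\frac{m}{(m+1)D}\,Y^{1/m}.$$

Since $Q^s-1\geqslant s\min(1,q^{s-1})(Q-1)$, the difference $\mathcal E(R^\alpha)-\mathcal E(Y^s)$ is at least a positive constant times $\mathcal E(W^{s+1/m})$. By lemma 5.1 this has order $M^{-s-1/m}$, which dominates the error in (5.3) when $m\geqslant2$.

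### (*b*) *Other sets and densities*

The proof of theorem 5.2 uses convexity and smoothness only through lemma 3.1. Formula (5.2) therefore holds for any compact $C$ and any measurable density that is bounded above and away from zero on $C$, provided that (3.2) and (3.3) hold with some positive constants.

For example, $C$ may be a convex body divided into finitely many convex pieces, with $\phi$ a positive constant on each. In that case (3.3) follows by applying the argument for (2.2) to each piece.
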